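# Merging, Collapsing and the Approximability of Conditional Gaussian Probabilistic Decision Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional Gaussian probabilistic decision graph (CG-PDG) can be simplified by merging nodes with identical successors and by collapsing Gaussian branches. We ask how the result compares with the best model of the same size over the same variable forest. These operations can fail badly: for the noisy sum of two binary numbers they need exponential width to reach an accuracy that constant width attains. Extending the collapse operation to discrete nodes repairs this. Given a CG-PDG and a size budget, we compute in deterministic polynomial time a collapse within the budget whose squared Hellinger error is $O(n)$ times the optimum, plus an arbitrarily small additive term. Here $n$ counts discrete variables and connected blocks of continuous variables. Unless P = NP, no polynomial-time algorithm achieves a ratio $o(n)$, even for chains of discrete variables with many states, and even if it may exceed the budget by a constant factor. For the Kullback-Leibler divergence and Gaussian means written in binary, every ratio polynomial in the number of nodes is NP-hard to achieve with three variables.

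*Keywords:* Probabilistic decision graphs, Conditional Gaussian distribution, Model simplification, Hellinger distance, Hardness of approximation

## 1. Introduction

Probabilistic decision graphs (PDGs) [2, 3] support exact inference in time linear in their size. Nielsen, Gámez and Salmerón [1] extended them to conditional Gaussian distributions. They also proposed to shrink a model by two operations. The first, taken from [4], merges discrete nodes that have the same successors. The second collapses one Gaussian branch into another. They choose the operations greedily by Kullback-Leibler divergence and evaluate the result on an example.

Approximate reduction has been studied for several related models. Finding the closest Markov chain with a given number of states is NP-hard under the bisimilarity distance [5]. Weighted automata can be truncated with error bounds [6], but the output need not be deterministic or probabilistic. Two lines of work are closest to our construction. Gopalan, Klivans and Meka [7] build branching programs from representative prefixes in order to learn functions of halfspaces. Yan et al. [8] replace nodes of quantum decision diagrams by similar nodes, compute the fidelity lost at one level, and test the method experimentally.

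However, we know of no result that compares a simplified PDG with the *best* PDG of its size. The best model may have a structure that the operations of [1] cannot produce, and parameters that occur nowhere in the original. It is natural to ask how much these operations lose, and whether anything efficient does better.

In this paper we answer both questions for a fixed variable forest and an explicitly given model. The operations of [1] can be exponentially wasteful (Theorem 1). Collapsing, once it is allowed at every variable, comes within a factor $8n$ of the optimal squared Hellinger error without changing any parameter (Theorem 2 and Corollary 1). A factor $O(n)$ is attained in polynomial time, up to an arbitrarily small additive term (Theorem 3). This order is optimal among all polynomial-time algorithms unless P = NP (Theorem 4, which uses variables with many states). Finally, the Kullback-Leibler criterion admits no comparable guarantee when Gaussian means may be exponentially large (Proposition 1).

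Our upper bound has the same form as the bound for tensor-train truncation [9], although its proof cannot use singular vectors, since the output must be a deterministic graph. For the related Tucker format, the factor is known to be tight for the standard algorithms, and its optimality among all efficient algorithms was raised as a question in [10]. Theorem 4 settles the corresponding question for PDGs, up to a constant.

## 2. The CG-PDG model and the Hellinger distance

Let $F$ be a forest of variables in which no discrete variable lies below a continuous one. A *block* is a maximal subtree of continuous variables. In a CG-PDG [1, Defs. 5 and 6], the nodes of a block form disjoint branches. Each branch is entered only at its top and specifies a nonsingular Gaussian density. We treat a block as one vector-valued leaf variable, and a branch as one node. Throughout, $n$ is the number of variables after this contraction.

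A CG-PDG $P$ over $F$ then has a set $\mathbf V_X$ of nodes for each variable $X$, with one node if $X$ is a root. Each $\nu\in\mathbf V_X$ carries a distribution $f^\nu$ for $X$. It has a successor $succ(\nu,Y,x)\in \mathbf V_Y$ for every child $Y$ of $X$ and every state $x$. If $X$ has children $Y_1,\dots,Y_m$, then $\nu$ defines the density

$$p_\nu(x,\mathbf y_1,\dots,\mathbf y_m)=f^\nu(x)\prod_j p_{succ(\nu,Y_j,x)}(\mathbf y_j) \tag{1}$$

on the subtree of $X$. The joint density $p$ is the product of the densities of the roots. The *width* of $P$ is $\max_X|\mathbf V_X|$.

We write $\omega(\nu)$ for the probability that $\nu$ is reached. For $\mu\in\mathbf V_Y$, where $Y$ is a child of $X$,

$$\omega(\mu)=\sum_{\nu\in \mathbf V_X,\ x:\ succ(\nu,Y,x)=\mu}\omega(\nu)f^\nu(x). \tag{2}$$

We regard $\psi_\nu=\sqrt{p_\nu}$ as a unit vector in $L^2$. The squared Hellinger distance between models with densities $p$ and $q$ is

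$$H^2(P,Q)=\|\sqrt p-\sqrt q\|^2=2-2\langle\sqrt p,\sqrt q\rangle .$$

It is at most $\mathrm{KL}(P\|Q)$, and $H$ bounds the total variation distance from above. Our lower bounds on $H^2$ all rest on the next lemma.

**Lemma 1.** *Let $P$ and $Q$ be CG-PDGs over $F$, and let $X$ be a variable. Draw a configuration from $P$, and let $\nu$ and $\nu'$ be the nodes for $X$ that it reaches in $P$ and in $Q$. Let $\varphi_{\nu'}$ be the square root of the density that $\nu'$ defines in $Q$. Then*

$$\mathrm E\|\psi_\nu-\varphi_{\nu'}\|^2\le 2H^2(P,Q). \tag{3}$$

**Proof:** Fix the values $h$ of all variables outside the subtree of $X$. This fixes $\nu$ and $\nu'$. The functions $\sqrt p$ and $\sqrt q$ become $a\psi_\nu$ and $b\varphi_{\nu'}$, where $a^2$ is the density of $h$ under $P$. With $s=\langle\psi_\nu,\varphi_{\nu'}\rangle\in[0,1]$,

$$\|a\psi_\nu-b\varphi_{\nu'}\|^2\ge a^2(1-s^2)\ge a^2(1-s)=\tfrac12a^2\|\psi_\nu-\varphi_{\nu'}\|^2 .$$

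Integrating over $h$ gives (3). ■

Suppose that two disjoint events, each of probability at least $\alpha$, lead to nodes $\nu_1,\nu_2$ of $P$ but to a single node of $Q$. By the parallelogram law, their contribution to the left side of (3) is at least

$$\tfrac12\alpha\|\psi_{\nu_1}-\psi_{\nu_2}\|^2. \tag{4}$$

## 3. Simplifying CG-PDGs by merging

Blocks have no successors. Hence both operations of [1, Sec. 7] identify two nodes whose successors agree.

**Definition 1 (Merging).** *A* merging *of $P$ is a CG-PDG whose structure is obtained from that of $P$ by repeatedly identifying two nodes of one variable that have the same successors. Its parameters are arbitrary.*

Every node of $P$ has an image in a merging, and taking images commutes with $succ$.

The operation on Gaussian branches can also be described as deleting one node and redirecting its incoming edges to another. In this form it makes sense at every variable.

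**Definition 2 (Collapse).** *Partition each $\mathbf V_X$ into classes and select one representative in each class. Let $\rho(\nu)$ be the representative of the class of $\nu$. The resulting* collapse *of $P$ is obtained by redirecting all edges into $\nu$ to $\rho(\nu)$, for every $\nu$, and deleting the nodes that are no longer connected to a root. No parameter is changed.*

**Example 1.** *In [1, Fig. 2] there are three discrete variables and one block, so $n=4$. Nodes $\nu_1$ and $\nu_2$ cannot be merged until their successors $\nu_5$ and $\nu_7$ have been merged. A collapse can simply put $\rho(\nu_2)=\nu_1$.*

**Example 2 (Noisy sum).** *Let $m\ge3$ and $N=2^m$. Let $A$ and $B$ be independent and uniform on $\{0,\dots,N-1\}$, and let $Z\sim\mathcal N(A+B,(N/8)^2)$. Arrange in a chain the bits of $A$, the bits of $B$, and $Z$, taking the most significant bits first. The model $P_m$ has, for each variable, one node per possible value of the partial sum read so far. It has $N$ nodes for the first bit of $B$.*

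**Theorem 1.** *Every merging $Q$ of $P_m$ with $H^2(P_m,Q)\le1/80$ retains all $2^m$ nodes for the first bit of $B$. For every $\varepsilon\in(0,1)$, however, $P_m$ has a collapse $P'$ of width at most $46/\sqrt\varepsilon$ with $\mathrm{KL}(P_m\|P')\le\varepsilon$.*

**Proof:** Suppose that the nodes for $A=a$ and $A=a+d$ have the same image, where $d\geq1$. Then the Gaussian nodes with means $a+b$ and $a+b+d$ have the same image for every $0\le b<N$.

Let $D$ be the least multiple of $d$ with $D\ge N/2$, so that $D-d<N/2$. By transitivity, the Gaussian nodes $s$ and $s+D$ have the same image whenever $a+N/8\le s<a+3N/8$. These are $N/4$ disjoint pairs, and all their members lie in $[N/8,\,2N-1-N/8]$. On that interval,

$$\Pr\{A+B=s\}=\min(s+1,\,2N-1-s)/N^2\ge 1/(8N).$$

The means in a pair differ by at least four standard deviations, so $\|\psi_s-\psi_{s+D}\|^2\ge2(1-e^{-2})$. By (3) and (4), $H^2(P_m,Q)\ge(1-e^{-2})/64>1/80$.

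For the second claim, let $r$ be the least integer with $128\cdot4^{-r}\le\varepsilon$. Then $2^{r+1}\le46/\sqrt\varepsilon$. If $r\ge m$, take $P'=P_m$. Otherwise let $\rho$ round every partial sum down to a multiple of $N/2^r$. This collapse ignores all but the $r$ leading bits of $A$ and of $B$, and has width at most $2^{r+1}$. The mean of $Z$ changes by less than $2N/2^r$, so the divergence is at most $128\cdot 4^{-r}$. ■

Thus no rule for choosing merges, and no subsequent fitting of parameters, can simplify this model well.

## 4. Simplifying CG-PDGs by collapsing

We now show that collapses never fail in this way. The classes will be found by clustering the vectors $\psi_\nu$, separately for each variable.

**Definition 3 (Cost).** *The* cost *of a partition $\mathcal C$ of $\mathbf V_X$ is*

$$\mathrm{cost}(\mathcal C)=\sum_{C\in\mathcal C}\sum_{\nu\in C}\omega(\nu)\|\psi_\nu-\bar\psi_C\|^2,$$

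*where $\bar\psi_C$ is the $\omega$-weighted mean over $C$. We denote by $e_X(k)$ the least cost of a partition with at most $k$ classes.*

Classes of weight zero contribute nothing, and their representatives may be chosen arbitrarily.

A collapse at one variable changes the probabilities with which later nodes are reached. We will choose representatives at random, so that these probabilities are preserved on average. The errors are then controlled through the function

$$\Phi(\psi,g)=1-\langle\psi,g\rangle-\tfrac14\bigl(1-\|g\|^2\bigr),\qquad \|\psi\|=1,\ \|g\|\le1 .$$

For a chain, the argument below is a form of Gao's union bound for sequences of projections [11]. Part (b) of the next lemma is what carries it through the branchings of a forest.

**Lemma 2.** *The function $\Phi$ satisfies*

*(a) $1-\langle\psi,g\rangle\le2\Phi(\psi,g)$, and*

*(b) $\Phi(\psi_1\otimes\psi_2,\,g_1\otimes g_2)\le\Phi(\psi_1,g_1)+\Phi(\psi_2,g_2)$.*

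**Proof:** Put $a=1-\langle\psi,g\rangle$ and $b=1-\|g\|^2$. Since $2a-b=\|\psi-g\|^2$, we have $0\le b\le2a$. Hence $\Phi=a-b/4\ge a/2$. In (b), the left side minus the right side equals $b_1b_2/4-a_1a_2\le0$. ■

**Theorem 2.** *Let $\mathcal C_X$ be a partition of $\mathbf V_X$ for each $X$. Choose the representatives of all classes independently, with probabilities proportional to $\omega$. The resulting collapse $P'$ satisfies*

$$\mathrm E\,H^2(P,P')\le4\sum_X\mathrm{cost}(\mathcal C_X).$$

**Proof:** For every node $\nu$, whether or not it is a representative, define $p'_\nu$ by recursion (1) with $\rho\circ succ$ in place of $succ$. Put

$$h_\nu=\mathrm E\sqrt{p'_\nu},\qquad g_\nu=\mathrm E\sqrt{p'_{\rho(\nu)}} .$$

Both vectors have norm at most one. Define

$$A_X=\sum_{\nu\in\mathbf V_X}\omega(\nu)\Phi(\psi_\nu,g_\nu),\qquad B_X=\sum_{\nu\in\mathbf V_X}\omega(\nu)\Phi(\psi_\nu,h_\nu).$$

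The density $p'_\nu$ depends only on choices made strictly below $X$. Therefore, on each class $C$ of positive weight, $g_\nu$ is the weighted mean of the $h_\mu$ with $\mu\in C$. It follows that

$$A_X-B_X=\sum_{C}\sum_{\nu\in C}\omega(\nu)\Bigl[\langle\psi_\nu-\bar\psi_C,\,h_\nu-g_\nu\rangle-\tfrac14\|h_\nu-g_\nu\|^2\Bigr]\le\mathrm{cost}(\mathcal C_X), \tag{5}$$

where we used $\langle u,v\rangle-\|v\|^2/4\le\|u\|^2$.

If $X$ is a leaf, then $h_\nu=\psi_\nu$ and $B_X=0$. Otherwise, choices in the subtrees of different children are independent, so

$$h_\nu(x,\cdot)=\sqrt{f^\nu(x)}\ \bigotimes_j g_{succ(\nu,Y_j,x)} .$$

The same formula holds with $\psi$ in place of both $h$ and $g$. Consequently $\Phi(\psi_\nu,h_\nu)$ is the $f^\nu$-average over $x$ of the values of $\Phi$ on these tensor products. Lemma 2(b) and Eq. (2) give

$$B_X\le\sum_jA_{Y_j}. \tag{6}$$

By (5), (6) and induction, $A_X$ is at most the sum of the costs over the subtree of $X$. Applying Lemma 2(b) to the roots gives $\Phi(\sqrt p,\mathrm E\sqrt{p'})\le\sum_X\mathrm{cost}(\mathcal C_X)$. Finally, by Lemma 2(a),

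$$\mathrm E\,H^2(P,P')=2\bigl(1-\langle\sqrt p,\mathrm E\sqrt{p'}\rangle\bigr)\le4\,\Phi(\sqrt p,\mathrm E\sqrt{p'}).\qquad ■$$

Given budgets $k_X\ge1$, let OPT be the infimum of $H^2(P,Q)$ over all CG-PDGs $Q$ over $F$ with at most $k_X$ nodes for each $X$.

**Corollary 1.** *Some collapse $P'$ within the budgets satisfies*

$$\tfrac12\max_Xe_X(k_X)\ \le\ \mathrm{OPT}\ \le\ H^2(P,P')\ \le\ 4\sum_Xe_X(k_X)\ \le\ 8n\,\mathrm{OPT}.$$

**Proof:** Let $Q$ be within the budgets. Assign each $\psi_\nu$, $\nu\in\mathbf V_X$, to the nearest of the vectors $\varphi_{\nu'}$. By Lemma 1, this partition has cost at most $2H^2(P,Q)$, which proves the first and last inequalities. The rest follows from Theorem 2. ■

To turn this into an algorithm we use a known result on clustering [12, 13]. There is an absolute constant $\alpha$ with the following property. Given a finite metric space with weighted points and an integer $k$, one can find in deterministic polynomial time $k$ of the points that minimise the weighted sum of squared distances to the nearest chosen point, to within a factor $\alpha$.

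**Theorem 3.** *Given a CG-PDG $P$ with rational parameters, budgets $k_X$ and a rational $\tau\in(0,1)$, one can compute a collapse $P'$ within the budgets such that*

$$H^2(P,P')\le16\alpha n\,\mathrm{OPT}+\tau .$$

*The algorithm is deterministic, and its time is polynomial in the length of the input and $\log(1/\tau)$. The same holds for a feasible budget on the total number of nodes or of parameters, with OPT taken over all models within that budget.*

**Proof:** Let the representatives be chosen independently according to any given distributions, and define $h_\mu$ as in the proof of Theorem 2. For nodes $\nu,\mu$ of one variable, put $\Gamma(\nu,\mu)=\langle\psi_\nu,h_\mu\rangle$. For a discrete variable,

$$\Gamma(\nu,\mu)=\sum_x\sqrt{f^\nu(x)f^\mu(x)}\ \prod_j\mathrm E\,\Gamma\bigl(succ(\nu,Y_j,x),\,\rho(succ(\mu,Y_j,x))\bigr). \tag{7}$$

For a block, let the two Gaussians have covariances $\Sigma_1,\Sigma_2$ with average $\bar\Sigma$, and let $d$ be the difference of their means. Then

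$$\Gamma(\nu,\mu)=\frac{(\det\Sigma_1\det\Sigma_2)^{1/4}}{(\det\bar\Sigma)^{1/2}}\exp\bigl(-\tfrac18d^{\mathsf T}\bar\Sigma^{-1}d\bigr).$$

Thus all values of $\Gamma$ are obtained in one bottom-up pass.

With $\rho$ equal to the identity, this gives all distances $\|\psi_\nu-\psi_\mu\|$. Run the clustering algorithm on each $\mathbf V_X$. Replacing the mean of a class by an $\omega$-random member doubles its cost in expectation. Hence the partition found has cost at most $2\alpha e_X(k_X)\le4\alpha\,\mathrm{OPT}$. By Theorem 2, random representatives give expected error at most $16\alpha n\,\mathrm{OPT}$.

Now fix the representatives one at a time, each time minimising the conditional expectation of $H^2(P,P')$. This expectation equals $2-2\prod\Gamma(\nu,\nu)$, the product being over the root nodes, so it is computed by (7).

All these quantities can be computed to additive accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$. Adding $3\zeta$ to the computed distances between distinct nodes makes them a metric. The rounding then increases the final error by at most $\zeta$ times a polynomial in the input length, and we choose $\zeta$ to make this at most $\tau$.

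For a total budget, cluster each $\mathbf V_X$ for every $k\le|\mathbf V_X|$. All nodes of a variable have the same number of parameters. A knapsack recursion therefore finds the allocation of least total cost within the budget. That cost is at most the cost of the allocation used by any competing $Q$, and the proof proceeds as before. ■

## 5. Hardness of simplifying PDGs

The factor $n$ arises because the errors made at different variables may either coincide or accumulate. In this section we show that it is NP-hard to tell which of these an optimal model can arrange.

**Theorem 4.** *Fix integers $n\ge10$ and $\lambda\ge1$. There is a polynomial-time reduction from an NP-hard decision problem that produces a PDG $P$ over a chain of $n$ discrete variables, an integer $k$ and a rational $\theta>0$ such that:*

1. *for a yes-instance, $P$ has a collapse $P'$ of width at most $k$ with $H^2(P,P')\le\theta$;*
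2. *for a no-instance, every PDG $Q$ over the same chain with at most $\lambda nk$ nodes in total has $H^2(P,Q)>10^{-5}n\theta$.*

The error of a proposed model can be evaluated by the recursion in (7). Hence, unless P = NP, no polynomial-time algorithm achieves a ratio below $10^{-5}n$ for width budgets or for total node budgets. This holds even with the additive term of Theorem 3, and even if the budget may be exceeded by the factor $\lambda$.

The model $P$ will store a random vector, and the budget will force each layer to forget part of it. For a yes-instance, all layers can forget the same piece of information. For a no-instance, most layers must lose something new.

### 5.1. The construction

An instance of *Label Cover* is a bipartite graph that is regular on each side, together with left labels $\Sigma$, right labels $\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for every edge. A labelling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every $\delta>0$ there are fixed label sets for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where none satisfies more than a fraction $\delta$ [14, 15, 16]. We may assume $|\Sigma|,|\Sigma'|\ge2$.

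Fix a prime $K\ge100\lambda$ and the constants

$$T=n-3,\qquad \ell=4000n,\qquad J=1000\,\ell T,\qquad \delta=\bigl(1000\,\ell^2K^{10\ell}\bigr)^{-1}.$$

We first define a random walk, following the smooth and layered forms of Label Cover in [17, 18].

A *position* at time $t\in\{0,\dots,T\}$ is a list of $J$ vertices, exactly $t$ of them on the right side, together with a *tag*. A *label* of a position $u$ assigns a label to each entry of the list. The set $\Lambda(u)$ of these labels has constant size $R_t=|\Sigma'|^t|\Sigma|^{J-t}$, and we identify it with $\{1,\dots,R_t\}$.

The tags only equalise the sizes of the layers. Let $N_t$ be $K^{R_t}$ times the number of lists at time $t$, let $M=\prod_tN_t$, and allow $M/N_t$ tags at time $t$. Then the set $U_t$ of positions satisfies $|U_t|K^{R_t}=M$.

The walk starts at a uniform $u_0\in U_0$. Step $t$ picks a uniformly random left entry of $u_{t-1}$, moves it along a uniformly random incident edge $e$, and draws a new uniform tag. Let $\sigma_t$ record $u_{t-1}$ and these choices. It determines $u_t$, and also a map $\pi_t:\Lambda(u_{t-1})\to\Lambda(u_t)$ that applies $\pi_e$ to the chosen entry. By regularity and symmetry, $u_t$ is uniform on $U_t$.

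**Lemma 3.** *The walk has the following properties.*

*(a) Given $u_t$, two distinct labels in $\Lambda(u_t)$ have the same image under $\pi_T\circ\dots\circ\pi_{t+1}$ with probability at most $T/J$.*

*(b) Suppose that we have a no-instance. Let $\mathcal A\subseteq\Lambda(u_{t-1})$ be a random set of size at most $\ell_1$, independent of $\sigma_t$ given $u_{t-1}$. Let $\mathcal B(u)\subseteq\Lambda(u)$, $u\in U_t$, be fixed sets of size at most $\ell_2$. Then*

$$\Pr\{\pi_t(\mathcal A)\cap\mathcal B(u_t)\ne\emptyset\}\le\ell_1\ell_2\delta .$$

**Proof:** For (a), take an entry at which the labels differ. Their images differ unless this entry is picked later, which has probability at most $(T-t)/(J-t)\le T/J$.

For (b), condition on which entry is moved, on all the other entries, and on both tags. The moved entry then traverses a uniformly random edge. Each left vertex now determines a value of $u_{t-1}$. Draw $\mathcal A$ given that value, and label the vertex by the corresponding component of a random element of $\mathcal A$. Label each right vertex in the same way from $\mathcal B(u_t)$, using arbitrary labels for empty sets. The expected fraction of satisfied edges is at least the conditional probability of the event divided by $\ell_1\ell_2$, and it is at most $\delta$. ■

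Independently of the walk, draw independent uniform vectors $\xi_t\in\mathbb F_K^{R_t}$ and $r_t\in(\mathbb F_K\setminus\{0\})^{R_{t-1}}$, and a uniform $c\in\{1,\dots,R_T\}$. Define $v_0=\xi_0$ and

$$v_t(b)=\xi_t(b)+\sum_{a:\ \pi_t(a)=b}r_t(a)\,v_{t-1}(a). \tag{8}$$

The $n$ variables of the chain are

$$X_0=(u_0,\xi_0),\qquad X_t=(\sigma_t,r_t,\xi_t)\ \ (1\le t\le T),\qquad X_{T+1}=(u_T,c),\qquad Y\in\mathbb F_K .$$

Given the earlier variables, $Y$ has distribution $f_y$ with $y=v_T(c)$, where $f_y(y')$ is proportional to $(1+\varepsilon[y'=y])^2$. Writing $\mathbf e_y$ for a standard basis vector, $\sqrt{f_y}$ is a constant vector plus $\beta\mathbf e_y$, where $\beta^2=\varepsilon^2/(K-1+(1+\varepsilon)^2)$.

We call the nodes for $X_{t+1}$ *layer $t$*. In $P$, layer $t$ consists of the $M$ pairs $(u_t,v_t)$, and $Y$ has $K$ nodes. Edges of probability zero point to arbitrary nodes.

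Let $p_{\min}$ be the least positive probability of a configuration of $X_0,\dots,X_T$. Put

$$\varepsilon=p_{\min}/(4n),\qquad \theta=2\beta^2/R_T,\qquad k=M/K .$$

Then $n\theta<p_{\min}/2$. Since $n,J,K$ and all $R_t$ are constants, the construction takes polynomial time.

### 5.2. Yes-instances

A satisfying labelling gives each position a label $a^*(u)$ with $\pi_t(a^*(u_{t-1}))=a^*(u_t)$. Let $\rho(u,v)$ be obtained by setting coordinate $a^*(u)$ of $v$ to zero, and keep all nodes for $Y$. The collapse has width at most $k$.

The variables $X_0,\dots,X_{T+1}$ keep their joint distribution, because their local distributions depend only on positions. By (8) and induction, the vector held in layer $t$ agrees with $v_t$ outside $a^*(u_t)$. A wrong node for $Y$ is therefore reached only if $c=a^*(u_T)$. Hence $H^2(P,P')\le2\beta^2/R_T=\theta$.

### 5.3. No-instances

Suppose that $Q$ has at most $\lambda nk$ nodes and that $H^2(P,Q)\le10^{-5}n\theta$. All probabilities below refer to $P$. Let $S_t$ be the node of $Q$ reached in layer $t$. We consider only nodes reached with positive probability.

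First, $S_t$ determines $u_t$. Indeed, $X_{t+1}$ reveals $u_t$, so nodes of $P$ with different positions have orthogonal vectors $\psi$. If two histories with different positions reached the same node of $Q$, then (3) and (4) would give $H^2(P,Q)\ge p_{\min}/2>n\theta$.

Next we measure how much $Q$ has forgotten. Let $O$ be the array with entries $O(b,y)=[v_T(b)=y]$, and put

$$O_t=\mathrm E[\,O\mid S_t,X_{t+1},\dots,X_T\,],\qquad m_t=\mathrm E\|O-O_t\|^2 .$$

Since $S_t$ is a function of $S_{t-1}$ and $X_t$, the conditioning becomes coarser as $t$ grows. Thus

$$m_t-m_{t-1}=\mathrm E\|O_{t-1}-O_t\|^2\ge0. \tag{9}$$

The node of $Q$ for $Y$ is a function of $S_T$ and $c$. Lemma 1, applied to $Y$, gives $2H^2(P,Q)\ge\beta^2m_T/R_T$. Therefore

$$m_T\le4\cdot10^{-5}n. \tag{10}$$

We will contradict (10) by showing that most of the increments (9) are bounded below.

For a given $t$, write $v_T=Lv_t+\eta$, where the linear map $L$ and the vector $\eta$ are determined by $X_{t+1},\dots,X_T$. These variables are independent of $X_0,\dots,X_t$ given $u_t$. We write $|z|$ for the number of nonzero coordinates of $z$.

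**Lemma 4.** *For each $t$, the nodes $s$ of $Q$ in layer $t$ can be assigned vectors $w(s)$ such that $\Pr\{|v_t-w(S_t)|>\ell\}\le0.001$.*

**Proof:** Let $v,v'$ be independent draws from the distribution of $v_t$ given $S_t$. Then $m_t=\mathrm E|L(v-v')|$.

We claim that $\mathrm E[\,|Lz|\mid u_t]\ge\ell/4$ whenever $|z|>\ell$. This is clear for $t=T$. For $t<T$, apply Lemma 3(a) to $\ell$ labels in the support of $z$. It shows that the support has at least $\ell/2$ distinct images in $\Lambda(u_T)$ in expectation.

Let $b$ be the image of a label $a$ in the support. With everything else fixed, $(Lz)(b)$ is a nonconstant affine function of $r_{t+1}(a)$. It therefore vanishes with probability at most $1/(K-1)\le1/2$, which proves the claim.

It follows that $\Pr\{|v-v'|>\ell\}\le4m_t/\ell\le4n/\ell=0.001$. For each $s$, take as $w(s)$ the best value of $v'$. ■

For $1\le t\le T$, define

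$$\mu(b,y)=\Pr\{v_t(b)=y\mid S_{t-1},X_t\},\qquad \mu'(b,y)=\Pr\{v_t(b)=y\mid S_t\},$$

and let $\Delta_t=\max_{b,y}|\mu(b,y)-\mu'(b,y)|$. The next lemma shows that information lost in layer $t$ remains visible at the end of the chain.

**Lemma 5.** $\mathrm E\Delta_t\le\sqrt{m_t-m_{t-1}}+0.004$.

**Proof:** Choose $(b,y)$ attaining the maximum, as a function of $(S_{t-1},X_t)$. Let $b^*$ be the image of $b$ in $\Lambda(u_T)$. Call a vector $v$ *regular* if it agrees with $w(S_t)$ at all labels other than $b$ that have image $b^*$.

For regular $v$ we have $(Lv+\eta)(b^*)=\kappa v(b)+\kappa'$, where $\kappa\ne0$ and neither $\kappa$ nor $\kappa'$ depends on $v$. Put $y^*=\kappa y+\kappa'$. Then $|\mu(b,y)-O_{t-1}(b^*,y^*)|$ is at most the probability that a fresh draw from the distribution of $v_t$ given $(S_{t-1},X_t)$ is not regular. Likewise, $|\mu'(b,y)-O_t(b^*,y^*)|$ is at most that probability for a fresh draw given $S_t$.

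In both cases, the draw and $S_t$ have the joint distribution of $(v_t,S_t)$. Moreover, the later steps are independent of the draw and of $b$, given $u_t$. By Lemmas 4 and 3(a), each probability has expectation at most $0.001+\ell T/J=0.002$. Hence

$$\mathrm E\Delta_t\le \mathrm E\|O_{t-1}-O_t\|+0.004,$$

and the result follows from (9) and Jensen's inequality. ■

The last lemma shows that a narrow layer must lose information.

**Lemma 6.** *If $1\le t\le T$ and $Q$ has at most $M/8$ nodes in layer $t$, then $\mathrm E\Delta_t>0.02$.*

**Proof:** Suppose that $\mathrm E\Delta_t\le0.02$. Put $R=R_t$ and $h=(S_{t-1},\sigma_t,r_t)$. The vector $\xi_t$ is uniform and independent of $(h,v_{t-1})$, and $(h,\xi_t)$ determines $S_t$ and $\Delta_t$.

By (8), $\mu(b,\cdot)$ is the translate by $\xi_t(b)$ of a distribution that depends only on $h$. We may therefore define the sets of uncertain labels

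$$D(h)=\{b:\max_y\mu(b,y)<0.7\},\qquad D'(s)=\{b:\max_y\mu'(b,y)<0.8\},$$

where $\mu'$ is taken at $S_t=s$.

*Typical histories.* Call a node $s$ *tight* if $\Pr\{|v_t-w(s)|>\ell\mid S_t=s\}\le0.1$. By Lemma 4, $S_t$ is tight with probability at least $0.99$.

Let $s$ be tight and $b\in D'(s)$. Given $S_t=s$, with probability more than $0.1$ the vector $v_t-w(s)$ is nonzero at $b$ and has at most $\ell$ nonzero coordinates. Summing over $b$ gives $|D'(s)|\le10\ell$.

Call $(h,\xi_t)$ *good* if $S_t$ is tight and $\Delta_t<0.1$. This fails with probability at most $0.21$. Call $h$ *good* if $(h,\xi)$ is good for at least half of the vectors $\xi$. This fails with probability at most $0.42$.

Call a position in $U_t$ *sparse* if at most $K^R/4$ nodes of $Q$ belong to it. Since $M=|U_t|K^R$, at least half of the positions are sparse. Thus, with probability at least $0.08$, $h$ is good and $u_t$ is sparse.

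*Counting nodes.* Fix such an $h$, and let $(h,\xi)$ be good and lead to $s$. Then $D(h)\subseteq D'(s)$, and in particular $|D(h)|\le10\ell$.

For $b\notin D(h)$, the mode of $\mu(b,\cdot)$ has $\mu'$-probability above $0.6$. It is therefore also the unique mode of $\mu'(b,\cdot)$, so $h$ and $s$ determine $\xi(b)$. Consequently, at least $K^{R-|D(h)|}/2$ distinct tight nodes $s$ belong to $u_t$ and satisfy $D(h)\subseteq D'(s)$. Since $u_t$ is sparse, $D(h)$ is not empty.

For a sparse position $u$, let $\mathcal B(u)$ consist of the labels that lie in $D'(s)$ for at least $K^{R-10\ell}/2$ tight nodes $s$ belonging to $u$. For other positions, put $\mathcal B(u)=\emptyset$. Double counting gives $|\mathcal B(u)|\le5\ell K^{10\ell}$. We have shown that

$$\Pr\{\emptyset\ne D(h)\subseteq\mathcal B(u_t)\}\ge0.08 .$$

*Decoding a labelling.* Let $b\in D(h)$. Given $h$, the sum in (8) takes no single value with probability $0.7$ or more. With probability above $0.3$, it therefore differs from the value obtained by substituting $w(S_{t-1})$ for $v_{t-1}$. In that case $b$ is the image under $\pi_t$ of a label in the support of $v_{t-1}-w(S_{t-1})$.

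Let $\mathcal A$ be this support if it has at most $\ell$ elements, and let $\mathcal A=\emptyset$ otherwise. By Lemma 4,

$$\Pr\{\pi_t(\mathcal A)\cap\mathcal B(u_t)\ne\emptyset\}\ge0.3\cdot0.08-0.001=0.023 .$$

But $\mathcal A$ depends only on $X_0,\dots,X_{t-1}$. Lemma 3(b) therefore bounds this probability by $5\ell^2K^{10\ell}\delta=0.005$, a contradiction. ■

**Proof of Theorem 4:** Item 1 was shown in Sec. 5.2. For item 2, note that $Q$ has at most $\lambda nM/K\le nM/100$ nodes. So at most $0.08n$ layers have more than $M/8$ nodes. Since $T\ge0.7n$, Lemma 6 applies to at least $n/2$ of the layers $1,\dots,T$. For each of them, Lemma 5 gives $m_t-m_{t-1}>0.016^2$. The other increments are nonnegative, so $m_T>10^{-4}n$. This contradicts (10). ■

## 6. Simplification under the Kullback-Leibler divergence

The experiment in [1] is guided by Kullback-Leibler divergence and assessed by log-likelihood. With Gaussian variables, that objective has no analogue of Theorem 3. The reduction uses the classical link between graph colouring and state reduction of incompletely specified machines [19].

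**Proposition 1.** *Fix an integer $C\ge1$ and $\gamma>0$. Let $P$ be a CG-PDG with $N+3$ nodes over a chain $W_1\to W_2\to Z$, where $W_1,W_2$ are discrete, $Z$ is a real variable, and the parameters are written in binary. Given $P$ and $k$, it is NP-hard to distinguish the following cases:*

1. *some $Q$ with at most $k$ nodes for $W_2$ and two for $Z$ has $\mathrm{KL}(P\|Q)\le2\ln N$;*
2. *every $Q$ over the same chain with at most $N^{1-\gamma}k$ nodes for $W_2$ has $\mathrm{KL}(P\|Q)>2N^C\ln N$.*

**Proof:** Given a graph on $N$ vertices and an integer $k$, it is NP-hard to distinguish chromatic number at most $k$ from chromatic number above $N^{1-\gamma}k$ [20]. We may assume that there are no isolated vertices.

Orient the edges arbitrarily and put $a=2^{N^{C+3}}$. Let $W_1$ be a uniform vertex and $W_2$ a uniform edge incident with it. Let $Z\sim\mathcal N(a,1)$ if $W_1$ is the tail of $W_2$, and $Z\sim\mathcal N(-a,1)$ otherwise.

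Given a proper colouring, use one node for $W_2$ per colour, carrying the uniform distribution on all edges. Send an edge to $\mathcal N(a,1)$ if its tail has that colour, and to $\mathcal N(-a,1)$ otherwise. The conditional distribution of $Z$ is exact, so the divergence is at most $2\ln N$.

In the other case, two adjacent vertices lead to the same node for $W_2$. Together with their common edge, they give two configurations of probability at least $N^{-2}$ that reach the same Gaussian $\mathcal N(b,s^2)$ in $Q$. The divergences of $\mathcal N(a,1)$ and $\mathcal N(-a,1)$ from this Gaussian sum to

$$\ln s^2+\frac{1+a^2+b^2}{s^2}-1\ \ge\ \ln(1+a^2).$$

By the chain rule, $\mathrm{KL}(P\|Q)\ge N^{-2}\ln(1+a^2)>2N^C\ln N$. ■

## 7. Concluding remarks

We have compared the simplification of a CG-PDG with the best model of the same size over the same forest. Requiring equal successors before two nodes are identified can cost an exponential factor in width. Once that requirement is dropped, clustering the nodes of each variable and keeping one representative per cluster gives a ratio $O(n)$ in squared Hellinger distance. Unless P = NP, no efficient method improves on this order.

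Theorem 2 uses no property of the Gaussian distribution. It applies to arbitrary densities at the leaves, including the mixtures of truncated exponentials proposed as an extension in [1].

Several questions remain. The constants in Theorems 3 and 4 are far apart. The reduction uses variables with polynomially many states, and we have not determined the best ratio for binary variables. We also do not know whether the best collapse, as opposed to an efficiently computable one, is always within a constant factor of the optimum.
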